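# The Optimal Movement Exponent for Strongly Monotone Games with Evolving Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated games in which each player's feasible set shrinks over time. The players must stay feasible, have small regret against their final sets, and move as little as possible. For one player with a fixed strongly convex objective, Sarkar and Chakrabartty showed that the optimal movement grows like $\sqrt{\log T}$. We show that interaction between players changes this exponent, and we determine the new one. If the costs are $\mu$-strongly convex and are coupled by a monotone $\beta$-Lipschitz map, the exponent is
$$\gamma=\frac12+\frac1\pi\arctan\frac{\beta}{\mu}.$$

We give an uncoupled deterministic algorithm whose total movement in dimension $d$ is $O(\sqrt d\,(\log T)^\gamma)$. Every player's regret is bounded independently of $T$. The algorithm does not know $\beta$, $T$, or the other players' sets.

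We prove a matching lower bound for $\log T\le d\le T^{1/3}$. It holds in two-player zero-sum games, even for centralized randomized algorithms that are allowed total regret $T^{1/3}$. For every $\varepsilon>0$, we also force movement $(\log T)^{\gamma-\varepsilon}$ in a dimension that does not depend on $T$. Thus the $\sqrt{\log T}$ law does not extend to games with any fixed positive coupling strength.

## 1 Introduction

In convex optimization with nested evolving feasible sets (CONES), a learner sees a shrinking sequence of convex sets and picks a point in each [1, 2]. It competes with the best point of the last set and pays for the distance it travels. When the objective is strongly convex, nonpositive regret costs movement of order $\sqrt{\log T}$, and this order is necessary [1].

The agents that face tightening constraints often face each other as well. A rule that restricts one firm changes the best response of its competitors, and their responses change the objective of the first firm. The fixed objective is then replaced by a fixed game.

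The analysis in [1] rests on one scalar quantity. The constrained optimum value can only increase, and each increase pays for the movement that accompanies it. A game has no such quantity. The value of a zero-sum game rises when the minimizer loses actions and falls when the maximizer does, so the equilibrium can travel while the value stays constant. Is the $\sqrt{\log T}$ law a consequence of curvature, or of having an objective?

We show that it depends on having an objective. In games the exponent varies continuously between $1/2$ and $1$, and it is determined by the angle $\arctan(\beta/\mu)$.

**The main algorithmic idea.** Each player divides time into phases. At the start of a phase it freezes an estimate of its average loss and chases the sublevel sets of that function. The phase ends when time has grown by a constant factor, or when the observed losses have drifted too far from the frozen estimate. The allowed drift grows with the amount by which the player's own cuts have raised its optimum. A player whose set has hardly changed therefore reacts promptly to the others, while a player whose set has changed a great deal can ignore them.

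Two facts give the movement bound. First, any play with small regret stays close to the equilibrium on average. This lets us charge all movement between times $2^k$ and $2^{k+1}$ to the displacement of the equilibrium. Second, along any $K$ nested sets, the squared steps of the equilibrium sum to $O(K^{2\gamma-1})$. Taking $K\approx\log T$ and applying Cauchy–Schwarz gives $(\log T)^\gamma$.

### 1.1 Results

Write $\kappa=\beta/\mu$ and $\gamma=\frac12+\frac1\pi\arctan\kappa$. Let $D$ be the diameter of the joint action set, and let $G$ bound the slopes of the losses.

**An uncoupled upper bound.** If all players run Algorithm 1, the sum of their path lengths is
$$O\!\left((1+\kappa)^5\sqrt{\frac{dGD}{\mu}}\;(\log eT)^{\gamma}\right).$$
With $\mu,\beta,G,D$ fixed, each player has regret $O(\log(1+d))$ at every prefix (Theorem 5.3). Neither bound depends on the number of players. A player keeps regret $O(\log T)$ if the others behave arbitrarily. For $\beta=0$ the regret is nonpositive, and we recover the rate of [1].

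**A matching lower bound.** Fix $\kappa>0$. Suppose the expected total regret at time $T$ is at most $R$, and put $Z=T/(d(R+1))$. If $Z$ is large and $d\ge\log Z$, a bilinearly coupled zero-sum game forces movement $\Omega(\sqrt d\,(\log Z)^\gamma)$ (Theorem 6.1). Hence the minimax movement is
$$\Theta\big(\sqrt d\,(\log T)^{\gamma}\big)$$
whenever $d\ge\log T$, $R\ge C_\kappa\log d$, and $d(R+1)\le T^{1-c}$ for a fixed $c>0$. For example, $\beta=\mu$ gives the exponent $3/4$.

**Fixed dimension.** The exponent is not an effect of letting $d$ grow. For every $\varepsilon>0$, some fixed dimension already forces movement $\Omega((\log Z)^{\gamma-\varepsilon})$.

**Smooth strongly monotone games.** If the game's gradient field is $\mu$-strongly monotone and $L$-Lipschitz, these results apply with $\gamma=1-\frac1\pi\arcsin(\mu/L)$.

## 2 Related work

**Optimization with nested feasible sets.** Krishna, Balasundaram, and Vaze [2] introduced CONES. Sarkar and Chakrabartty [1] settled its horizon dependence for strongly convex objectives. We use their sublevel-set chaser as a subroutine. We also borrow their reset to the constrained leader, their mean-policy reduction, and their device of freezing the sets to contradict a terminal regret bound.

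Their algorithm for time-varying losses [1, Theorem 5.5] can be run separately by each player. With the best known chaser it gives $O(d\log T)$ for both regret and movement. We are not aware of an earlier sublogarithmic bound for games, or of a lower bound above $\sqrt{\log T}$ for strongly monotone games in fixed dimension.

**Convex-body chasing.** Bubeck et al. [4] gave a nested chaser with Euclidean ratio $O(\sqrt{d\log d})$, and Chen, Liang, and Wang [3] improved it to the optimal $O(\sqrt d)$. The factor $\sqrt d$ in our lower bound adapts the hypercube argument of Friedman and Linial [5].

**Learning in games.** Predicting the next loss by the last one is the standard optimistic step [6, 7]. It leads to constant regret in games with fixed strategy sets [8, 9]. Guarantees for time-varying games depend on how much the equilibrium varies [10, 11]. In our model its path length can be polynomial in $T$, even for one player [2].

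**Variation of solutions over nested sets.** Sublinear bounds on sums of squared increments are called general quasi-orthogonality in the adaptive finite element literature. Feischl [12] proved such a bound for linear problems. It was extended in 2026 to strongly monotone Lipschitz operators on nested subspaces; see the account in [13]. Lemma 4.1 is an estimate of this type, and we claim no priority for it. We prove it in full because we need convex sets, a nonsmooth term, and the exact exponent. The proof uses a multiplier in the style of Zames and Falb [14].

Our fixed-dimensional construction reuses coordinates across scales, as in Assouad's embedding [15]. It is related to rough vertical curves in the Heisenberg group [16].

**Access used by the algorithm.** As in [1], we assume exact constrained minimization and an exact chaser. No player computes an equilibrium.

**Organization.** Section 3 gives the model and two tools. Section 4 bounds the variation of the equilibrium. Section 5 analyzes the algorithm, and Section 6 proves the lower bounds.

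## 3 The model and two tools

Norms are Euclidean. In Sections 3–5, $C$ denotes a universal constant that may change from line to line.

### 3.1 Games with nested evolving feasible sets

Player $i$ has a compact convex action set $X^i\subseteq\mathbb R^{d_i}$ and knows a function $f^i:X^i\to\mathbb R$. Put $X=\prod_iX^i$, $d=\sum_id_i$, and $f(x)=\sum_if^i(x^i)$. The players interact through a map $B=(B^i)_i:X\to\mathbb R^d$.

**Assumption 3.1 (Strongly monotone game).** The set $X$ has diameter $D>0$. Each $f^i$ is $\mu$-strongly convex, and $f$ is $G$-Lipschitz. The map $B$ is $\beta$-Lipschitz, satisfies $\|B\|\le G$, and is monotone: $\langle B(x)-B(z),x-z\rangle\ge0$ for all $x,z\in X$.

We write
$$\kappa=\frac\beta\mu,\qquad \theta=\arctan\kappa,\qquad \gamma=\frac12+\frac\theta\pi,\qquad \alpha=1-\frac{2\theta}{\pi}=2-2\gamma .$$

On round $t$, player $i$ sees a nonempty compact convex set $S^i_t\subseteq S^i_{t-1}$, where $S_0^i=X^i$. It plays $x^i_t\in S^i_t$ and then observes $b^i_t=B^i(x_t)$. Before round 1 it is told $b^i_0=B^i(x_0)$ for some profile $x_0\in X$. Its loss function is $\ell^i_t(z)=f^i(z)+\langle b^i_t,z\rangle$. Regret and total movement are
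$$\mathsf{Reg}^i_T=\sum_{t=1}^T\ell^i_t(x^i_t)-\min_{z\in S^i_T}\sum_{t=1}^T\ell^i_t(z),\qquad \mathsf M_T=\sum_i\sum_{t=2}^T\|x^i_t-x^i_{t-1}\| .$$
Put $S_t=\prod_iS^i_t$ and
$$\phi(x,z)=f(x)-f(z)+\langle B(x),x-z\rangle .$$
The total regret is then $\mathsf{Reg}_T:=\sum_i\mathsf{Reg}^i_T=\max_{z\in S_T}\sum_{t\le T}\phi(x_t,z)$.

One player with $B=0$ is CONES. One player with general $B$ is a variational inequality. If player $i$ has cost $f^i(x^i)+q^i(x)$, with $q^i$ convex in $x^i$ and $B^i=\nabla_{x^i}q^i$, then $\mathsf{Reg}^i_T$ bounds its usual external regret.

Finally, suppose a game has a $\mu$-strongly monotone, $L$-Lipschitz gradient field $F$. Take $f(x)=\frac\mu2\|x-x_0\|^2$ and $B=F-\nabla f$. Expanding the square shows that $B$ is $\sqrt{L^2-\mu^2}$-Lipschitz, so $\theta=\arccos(\mu/L)$.

### 3.2 Equilibria and their gaps

If $a$ minimizes a $\mu$-strongly convex function $h$ over a convex set $S$, then
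$$h(z)-h(a)\ge\tfrac\mu2\|z-a\|^2\qquad(z\in S).\tag{1}$$
Adding two copies of (1) shows that adding $\langle b,\cdot\rangle$ to $h$ moves the minimizer by at most $\|b\|/\mu$.

An *equilibrium* of a compact convex set $S\subseteq X$ is a point $u$ that minimizes $f+\langle B(u),\cdot\rangle$ over $S$. It exists by Brouwer's theorem, and it is unique by (1) and monotonicity. Its *gap function* is $e(z)=-\phi(u,z)$. By (1), $e(z)\ge\frac\mu2\|z-u\|^2$ on $S$.

**Lemma 3.2 (Regret compared with the gap).** Let $Q=1+2\kappa^2$. For all $x,z\in S$,
$$\tfrac12e(x)-Q\,e(z)\le\phi(x,z)\le(1+\kappa)^2e(x).$$

*Proof.* We have
$$\phi(x,z)=e(x)-e(z)+\langle B(x)-B(u),x-u\rangle+\langle B(x)-B(u),u-z\rangle .$$
The first inner product lies in $[0,2\kappa e(x)]$. The second has absolute value at most $2\kappa\sqrt{e(x)e(z)}$. This is at most $\frac12e(x)+2\kappa^2e(z)$, which gives the lower bound. It is also at most $\kappa^2e(x)+e(z)$, which gives the upper bound. ∎

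Let $u_t$ and $e_t$ be the equilibrium and gap function of $S_t$. For $s\le t$, put $E(s,t)=e_s(u_t)$. Then
$$\tfrac\mu2\|u_t-u_s\|^2\le E(s,t)\le2GD.\tag{2}$$
For $r\le s\le t$, Lemma 3.2 gives
$$E(s,t)\le Q\,E(r,t),\qquad \max_{z\in S_s}\phi(u_t,z)\le(1+\kappa)^2E(s,t).\tag{3}$$
When $B=0$, the quantity $E(s,t)$ is the increase of the optimum value, and it is additive over time intervals. In a game it is not additive.

### 3.3 Sublevel-set chasing

The following result is [1, Lemma 4.1], used with the chaser of [3, Theorem 1.1].

**Lemma 3.3 (Sublevel proposals).** Let $h$ be continuous and $\mu$-strongly convex, and let $S_r\supseteq S_{r+1}\supseteq\cdots$ be nonempty compact convex subsets of $\mathbb R^k$. Let $a^*_t$ minimize $h$ over $S_t$, and put $\Delta_t=h(a^*_t)-h(a^*_r)$. There is a deterministic online rule that outputs $y_r=a^*_r$ and $y_t\in S_t$ such that, for every $s\ge r$,
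$$h(y_s)-h(y_r)\le2\Delta_s,\qquad \sum_{t=r+1}^s\|y_t-y_{t-1}\|+\|y_s-a^*_s\|\le C\sqrt{\frac{k\Delta_s}{\mu}} .$$

## 4 How far the equilibrium can travel

The next lemma replaces the telescoping sum that is available for a single objective.

**Lemma 4.1 (Variation of the equilibrium).** For any times $t_0\le t_1\le\dots\le t_N$,
$$\sum_{j=0}^{N-1}E(t_j,t_{j+1})\le C(1+\kappa)^3\,GD\,N^{2\gamma-1}.$$

**Proof idea.** We sum the gaps over all lags, with the weights of a fractional derivative of order $\alpha$. The terms involving $f$ cancel. The symmetric part of what remains has a favorable sign by monotonicity. The antisymmetric part is dominated by strong convexity because $\kappa\tan(\pi\alpha/2)=1$.

*Proof.* If $\beta=0$, the sum telescopes. Assume $\beta>0$, so that $0<\alpha<1$ and $\kappa=\cot(\pi\alpha/2)$. Relabel so that $t_j=j$. Set $u_j=u_N$ for $j<0$ and for $j>N$, and define $E(j,k)=-\phi(u_j,u_k)$ for all integers $j,k$. The sequences $p_j=u_j-u_N$ and $q_j=B(u_j)-B(u_N)$ have finite support.

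**The weights.** Define $\omega_l$ by $1-(1-\zeta)^\alpha=\sum_{l\ge1}\omega_l\zeta^l$. Then $\omega_l>0$, $\omega_1=\alpha$, and $\sum_l\omega_l=1$. Put $\omega'_1=\omega_1-\alpha/\pi$ and $\omega'_l=\omega_l$ for $l\ge2$. Define
$$\Sigma(\xi)=\sum_l\omega_l(1-e^{\mathrm il\xi})=(1-e^{\mathrm i\xi})^\alpha,\qquad \sigma(\xi)=\sum_l\omega'_l(1-\cos l\xi).$$
For $0<\xi\le\pi$ we have $\Sigma(\xi)=(2\sin\frac\xi2)^\alpha e^{-\mathrm i\alpha(\pi-\xi)/2}$. Hence
$$\operatorname{Re}\Sigma-\kappa|\operatorname{Im}\Sigma|=\Big(2\sin\frac\xi2\Big)^{\alpha}\frac{\sin(\alpha\xi/2)}{\sin(\alpha\pi/2)}\ge\frac\xi\pi\sin\frac\xi2\ge\frac{1-\cos\xi}{\pi}.$$
The first inequality uses concavity of the sine. Since $\sigma=\operatorname{Re}\Sigma-\frac\alpha\pi(1-\cos\xi)$, and by symmetry in $\xi$,
$$\kappa|\operatorname{Im}\Sigma(\xi)|\le\sigma(\xi)\qquad(|\xi|\le\pi).\tag{4}$$

**The weighted sum.** For a finitely supported sequence $a$ with Fourier transform $\hat a$, let
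$$[a]^2=\frac12\sum_l\omega'_l\sum_j\|a_{j+l}-a_j\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\sigma\,\|\hat a\|^2\,d\xi .$$
The Lipschitz condition gives $[q]\le\beta[p]$. For each lag $l$, the terms involving $f$ and $B(u_N)$ cancel when we sum over $j\in\mathbb Z$. Therefore
$$
\begin{aligned}
\sum_jE(j,j+l)&=\sum_j\langle q_j,p_{j+l}-p_j\rangle\\
&=\frac12\sum_j\langle q_j,p_{j+l}-p_{j-l}\rangle-\frac12\sum_j\langle q_{j+l}-q_j,p_{j+l}-p_j\rangle .
\end{aligned}
$$
The last sum is nonnegative by monotonicity. Multiply by $\omega_l$ and sum over $l$. Parseval's identity, (4), and Cauchy–Schwarz give
$$\sum_{l,j}\omega_lE(j,j+l)\le\frac1{2\pi}\int_{-\pi}^{\pi}|\operatorname{Im}\Sigma|\,\|\hat q\|\,\|\hat p\|\,d\xi\le\frac{[q][p]}{\kappa}\le\mu[p]^2 .$$
Equivalently,
$$\sum_{l,j}\Big(\omega_lE(j,j+l)-\omega'_l\,\frac\mu2\|u_{j+l}-u_j\|^2\Big)\le0.\tag{5}$$

**The boundary terms.** By (2), each summand of (5) with $j\ge0$ is nonnegative. If also $l=1$, it is at least $\frac\alpha\pi E(j,j+1)$.

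A summand with $j<0$ vanishes unless $k=j+l$ lies in $[0,N)$. In that case $u_j=u_N$, and (2) and (3) show that it is at least $-4(1+\kappa)^2GD\,\omega_l$. Thus
$$\frac\alpha\pi\sum_{j=0}^{N-1}E(j,j+1)\le4(1+\kappa)^2GD\sum_{k=0}^{N-1}\sum_{l>k}\omega_l .$$
The tails $\sum_{l>k}\omega_l$ are the coefficients of $(1-\zeta)^{\alpha-1}$. Evaluating at $\zeta=1-1/N$ bounds the double sum by $eN^{1-\alpha}$. Finally, $1-\alpha=2\gamma-1$ and $1/\alpha\le2(1+\kappa)$. ∎

## 5 An uncoupled algorithm

### 5.1 One player against arbitrary losses

Fix player $i$ and omit its superscript. In this subsection the vectors $b_t$ are arbitrary. Before round $t$, the player estimates its average loss by counting its last observation twice:
$$\bar b_t=\frac1t\Big(b_{t-1}+\sum_{\tau=1}^{t-1}b_\tau\Big),\qquad h_t=f+\langle\bar b_t,\cdot\rangle .$$

> **Algorithm 1: Sublevel-set chasing with a drift test**
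>
> To *reset* on round $r$, play $a_r=\arg\min_{S_r}h_r$ and start the rule of Lemma 3.3 for the function $h_r$. Reset on round 1. On each round $t\ge2$, let $r$ be the latest reset time.
>
> 1. Observe $S_t$ and compute the proposal $y_t$.
> 2. Compute $\Delta_t=\min_{S_t}h_r-h_r(a_r)$ and $W_t=\sum_{\tau=r}^{t-1}\|b_\tau-\bar b_r\|$.
> 3. If $t\le\frac32r$ and $W_t\le\frac r{32}\sqrt{\mu\Delta_t}$, play $y_t$. Otherwise reset on round $t$.

A *phase* runs from one reset to the next. We first show that the test protects the regret.

**Lemma 5.1 (Regret of one player).** Let $\delta_t=\|b_t-b_{t-1}\|$. For every $t$, the player's regret satisfies
$$\mathsf{Reg}^i_t\le\frac{48}\mu\sum_{\tau=1}^t\frac{\delta_\tau^2}{\tau}.$$

*Proof.* Let $r\le t$ be the latest reset, and fix $z\in S_t$. Put $g=h_r-h_r(a_r)$ and $\lambda=\sqrt{g(z)/\mu}$. Then $\Delta_t\le g(z)$. For $r\le\tau\le t$, Lemma 3.3 gives $g(x_\tau)\le2g(z)$. By (1), $\|x_\tau-z\|\le4\lambda$.

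Since $a_r\in S_{r-1}$,
$$\sum_{\tau<r}\ell_\tau(x_\tau)\le\mathsf{Reg}^i_{r-1}+\sum_{\tau<r}\ell_\tau(a_r),$$
where $\mathsf{Reg}^i_0=0$. We also have $\sum_{\tau\le r}\ell_\tau=rh_r+\langle b_r-b_{r-1},\cdot\rangle$ and $\ell_\tau=h_r+\langle b_\tau-\bar b_r,\cdot\rangle$. Hence
$$\sum_{\tau\le t}\big(\ell_\tau(x_\tau)-\ell_\tau(z)\big)\le\mathsf{Reg}^i_{r-1}-rg(z)+(t-r)g(z)+4\lambda\Big(\delta_r+\sum_{\tau=r+1}^t\|b_\tau-\bar b_r\|\Big).$$

Suppose $t>r$. The last sum is at most $2W_t+\delta_t$. The test gives $t-r\le r/2$ and $W_t\le r\mu\lambda/32$. The right side is therefore at most
$$\mathsf{Reg}^i_{r-1}-\frac{r\mu\lambda^2}4+4\lambda(\delta_r+\delta_t)\le\mathsf{Reg}^i_{r-1}+\frac{32(\delta_r^2+\delta_t^2)}{\mu r}.$$
If $t=r$, the same bound holds with $\delta_t$ omitted. In both cases, $t\le3r/2$ gives
$$\mathsf{Reg}^i_t\le\mathsf{Reg}^i_{r-1}+\frac{48}\mu\sum_{\tau=r}^t\frac{\delta_\tau^2}\tau .$$
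Induction over the phases proves the claim. ∎

In particular, the regret is $O(G^2\log(eT)/\mu)$ whatever the other players do.

The next lemma bounds movement relative to any reference action and any reference loss. The algorithm knows neither.

**Lemma 5.2 (Movement in a dyadic block).** Fix $k\ge0$, $N=2^{k+2}$, a point $z\in S_N$, and a vector $b_*$. Put $h_*=f+\langle b_*,\cdot\rangle$ and
$$U=h_*(z)-\min_{S_{2^k}}h_*,\qquad V=2^{-k}\sum_{\tau=0}^N\|b_\tau-b_*\| .$$
The phases that start in $[2^k,2^{k+1})$, including their closing resets, have total movement at most
$$C\sqrt{d_i}\,\big(\sqrt{U/\mu}+V/\mu\big).$$

*Proof.* A phase that starts at $r$ ends with a reset at some $s\le2r<N$. The minimizers of $h_r$ and $h_s$ over $S_s$ are at distance at most $\|\bar b_s-\bar b_r\|/\mu$. By Lemma 3.3 and the triangle inequality, the movement of the phase is at most
$$C\sqrt{d_i\Delta_s/\mu}+\|\bar b_s-\bar b_r\|/\mu,\tag{6}$$
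where $\Delta_s$ is the value used in the failed test.

For $2^k\le t\le N$ we have $\|\bar b_t-b_*\|\le2V$. Moreover, $(t+1)(\bar b_{t+1}-\bar b_t)=2b_t-b_{t-1}-\bar b_t$. It follows that $\sum_{t=2^k}^{N-1}\|\bar b_{t+1}-\bar b_t\|\le9V$. This bounds the sum of the second terms in (6).

If a phase fails the drift test, then $\sqrt{\Delta_s/\mu}<32W_s/(\mu r)$. Summing over the disjoint phases gives
$$\sum\frac{W_s}r\le2^{-k}\sum_{\tau=2^k}^{N-1}\big(\|b_\tau-b_*\|+2V\big)\le7V .$$

Every other phase has $s>3r/2$, so at most two of them start in the block. For such a phase, put $\Delta'=h_r(z)-h_r(a_r)\ge\Delta_s$. Using $a_r\in S_{2^k}$ and (1),
$$\Delta'\le U+2V\|z-a_r\|\le U+2V\sqrt{2\Delta'/\mu}\le U+\frac{\Delta'}2+\frac{4V^2}\mu .$$
Thus $\Delta_s\le2U+8V^2/\mu$. Substituting these bounds into (6) completes the proof. ∎

### 5.2 All players together

**Theorem 5.3 (Upper bound for strongly monotone games).** Suppose Assumption 3.1 holds and every player runs Algorithm 1. Put
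$$A=C(1+\kappa)^5\sqrt{dGD/\mu}$$
for a sufficiently large universal constant $C$. For every nested sequence and every $T$,
$$\mathsf M_T\le A\,(\log eT)^\gamma,\qquad \sum_i\big[\mathsf{Reg}^i_T\big]_+\le C\kappa^2\mu D^2\log\frac{eA}{D}.$$

*Proof.* Continue the game after round $T$ with $S_t=S_T$. This does not affect the first $T$ rounds. Strong convexity and the Lipschitz condition imply $D\le4G/\mu$. Hence $D\le2\sqrt{GD/\mu}\le A$.

Summing Lemma 5.1 over the players gives, for every $N$,
$$\sum_i[\mathsf{Reg}^i_N]_+\le48\kappa^2\mu\sum_{t=1}^N\frac{\|x_t-x_{t-1}\|^2}t\le48\kappa^2\mu D^2\log(eN).\tag{7}$$
We use this crude bound to control movement. We then use the movement bound to improve it.

**The play stays near the equilibrium.** Fix $k\ge0$ and $N=2^{k+2}$. Define
$$Y_k=\sum_{l=1}^{k+2}2^{-l}E(2^{k+2-l},N).$$
Grouping the rounds dyadically and using (3) gives $\sum_{t=1}^NE(t,N)\le QNY_k$. Apply Lemma 3.2 on $S_t$ with $x=x_t$ and $z=u_N$, and sum over $t$. This yields
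$$\frac12\sum_{t=1}^Ne_t(x_t)\le\mathsf{Reg}_N+Q\sum_{t=1}^NE(t,N).$$
For $1\le t\le N$ we have $\|x_t-u_N\|^2\le\frac4\mu\big(e_t(x_t)+E(t,N)\big)$. Together with (7), this gives
$$\frac1N\sum_{t=0}^N\|x_t-u_N\|^2\le C(1+\kappa)^4\frac{Y_k}\mu+C(1+\kappa)^2D^2\,\frac{k+1}{2^k}.\tag{8}$$

**Movement in one block.** Apply Lemma 5.2 to each player $i$ with $z=u^i_N$ and $b_*=B^i(u_N)$. Call the resulting quantities $U^i$ and $V^i$. By (3),
$$\sum_iU^i=\max_{x\in S_{2^k}}\phi(u_N,x)\le(1+\kappa)^2E(2^k,N)\le4(1+\kappa)^2Y_k .$$
By Cauchy–Schwarz and the Lipschitz condition on $B$,
$$\sum_i\Big(\frac{V^i}\mu\Big)^2\le\frac{C\kappa^2}N\sum_{t=0}^N\|x_t-u_N\|^2 .$$
Use (8), and apply Cauchy–Schwarz over the players with $\sum_id_i=d$. The total movement charged to block $k$ is at most
$$C\sqrt d\,\Big((1+\kappa)^3\sqrt{Y_k/\mu}+(1+\kappa)^2D\sqrt{(k+1)2^{-k}}\Big).\tag{9}$$

**Summing the blocks.** The blocks $0\le k<K$, with $K=\lfloor\log_2T\rfloor+1$, cover all movement through round $T$. For a fixed $l$, the pairs $(2^j,2^{j+l})$ with $0\le j\le K+1-l$ split into at most $l$ chains, according to $j$ modulo $l$. Each chain has at most $K+1$ steps. Lemma 4.1 therefore gives
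$$\sum_{k<K}Y_k\le\sum_{l\ge1}l\,2^{-l}\cdot C(1+\kappa)^3GD\,(K+1)^{2\gamma-1}\le C(1+\kappa)^3GD\,K^{2\gamma-1}.$$
By Cauchy–Schwarz, $\sum_{k<K}\sqrt{Y_k}\le C(1+\kappa)^{3/2}\sqrt{GD}\,K^\gamma$. The second term in (9) is summable over $k$. This proves the movement bound, for every horizon.

**Regret.** Let $J=\lceil\log_2(A/D)\rceil$. In the middle sum of (7), the rounds $t\le2^J$ contribute at most $D^2(J+1)$. For $j\ge J$, the rounds in $(2^j,2^{j+1}]$ contribute at most
$$2^{-j}D\,\mathsf M_{2^{j+1}}\le DA\,(j+2)2^{-j}.$$
These terms sum to at most $CD^2(J+1)$. ∎

**Constraints revealed one round late.** Suppose player $i$ sees a $G_g$-Lipschitz convex constraint $g^i_t\le0$ only after acting, as in constrained online convex optimization. It can run Algorithm 1 on the set cut out by the earlier constraints. Then $g^i_t(x^i_{t+1})\le0$. As in [1, Lemma 5.1], the players' cumulative violation is at most $G_g\mathsf M_{T+1}$. The regret bound is unchanged.

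## 6 A matching lower bound

In this section one algorithm controls all players, knows the game, and may be randomized.

**Theorem 6.1 (Lower bound for zero-sum games).** Fix $\kappa>0$. Given $T$, $d$, and $R\ge0$, put $Z=T/(d(R+1))$. In each case below there is a two-player zero-sum game in total dimension $d$, with $\mu=1$, $\beta=\kappa$, and $G,D\le C$, that has the following property. If a feasible algorithm satisfies $\mathbb E[\mathsf{Reg}_T]\le R$ on every nested sequence, then on some deterministic nested sequence its movement obeys the stated bound.

1. If $Z\ge C$ and $d\ge\log Z$, then $\mathbb E[\mathsf M_T]\ge c\sqrt d\,(\log Z)^\gamma$.
2. Fix $\varepsilon>0$. If $Z\ge C$ and $d\ge C$, then $\mathbb E[\mathsf M_T]\ge c\sqrt d\,(\log Z)^{\gamma-\varepsilon}$.

The constants $c,C>0$ depend only on $\kappa$ in the first case, and only on $\kappa$ and $\varepsilon$ in the second.

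**Proof idea and relation to the one-player bound.** The construction in [1] climbs through $K\approx\log T$ levels. The objective rises by about $1/K$ per level, which leaves room for steps of length $K^{-1/2}$. In a game, the points can instead follow a spiral that turns at every scale. The rotation in $B$ pays for the climb, and each level has height about $K^{-\alpha}$. We force movement of order $\sqrt d\,K^{-\alpha/2}$ on every level.

### 6.1 From a chain of points to an adversary

Regard $\mathbb C^p$ as a real space with $\langle w,w'\rangle=\operatorname{Re}(\bar w\cdot w')$. For points $(w_k,\zeta_k)\in\mathbb C^p\times\mathbb R$, define
$$\Psi(j,k)=\langle(1+\mathrm i\kappa)w_j,w_k-w_j\rangle+\zeta_j(\zeta_k-\zeta_j).$$

**Definition 6.2 (Chain).** Let $0<h\le1\le\Lambda$. The points $(w_k,\zeta_k)$, $k=1,\dots,K$, form a *$(K,h,\Lambda)$-chain* if they have norm at most $\Lambda$ and, for all $j<k$,
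$$\Psi(j,k)\ge2h^2,\qquad \Psi(j,k)+\|w_k-w_j\|^2+|\zeta_k-\zeta_j|^2\le\Lambda h^2(k-j).$$

Given a chain and an integer $m\ge4$, player 1 chooses $x^1=(w,\zeta,\eta)\in\mathbb C^p\times\mathbb R\times\mathbb R^m$. Player 2 chooses $x^2=(w',\zeta')\in\mathbb C^p\times\mathbb R$. Both action sets are balls of radius $\Lambda+1$ about the origin. Player 1 minimizes, and player 2 maximizes,
$$\tfrac12\|x^1\|^2-\tfrac12\|x^2\|^2+\kappa\langle w,w'\rangle .\tag{10}$$
Here $d=4p+2+m$ and $f(x)=\frac12\|x\|^2$. The map $B(x)=((\kappa w',0,0),(-\kappa w,0))$ is linear and skew-symmetric, with norm $\kappa$. The regrets $\mathsf{Reg}^i_T$ are exactly the external regrets in (10).

**Lemma 6.3 (Movement forced by a chain).** Let $P=\lceil192Q\Lambda\rceil$, and suppose $T\ge4m(R+1)h^{-2}P^K$. Suppose a feasible algorithm for (10) has $\mathbb E[\mathsf{Reg}_T]\le R$ on every nested sequence. Then $\mathbb E[\mathsf M_T]\ge Kh\sqrt m/16$ on some deterministic nested sequence.

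*Proof.* In this game $\phi(x,z)=\frac12\|x\|^2-\frac12\|z\|^2-\langle Bx,z\rangle$, which is convex in $x$. Replace the algorithm's action on each history of sets by its mean. This keeps it feasible. By Jensen's inequality, on any fixed sequence the new regret and movement are at most the old expected values. We may therefore assume that the algorithm is deterministic.

**The cuts.** Put $\bar u_k=((w_k,\zeta_k,0),(\mathrm iw_k,\zeta_k))$. For $i=1,2$, define the affine function
$$\lambda^i_k(x^i)=\langle\bar u^i_k+B^i(\bar u_k),\,x^i-\bar u^i_k\rangle .$$
Direct substitution gives $\lambda^1_j(\bar u^1_k)=\lambda^2_j(\bar u^2_k)=\Psi(j,k)$ and
$$\phi(x,\bar u_k)=\lambda^1_k(x^1)+\lambda^2_k(x^2)+\tfrac12\|x-\bar u_k\|^2.\tag{11}$$

**How the sets are revealed.** There are $K$ stages. Stage $k$ has $m$ steps of $n_k=\lceil(R+1)/h^2\rceil P^k$ rounds each. The assumption on $T$ ensures that all stages fit within the horizon.

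At the start of stage $k$, the adversary imposes $\lambda^1_k\ge0$ and $\lambda^2_k\ge0$. A round of this stage is *good* if $\lambda^1_k(x^1_t)\le h^2/2$. At the start of step $l$, the adversary chooses a sign $s_l$ and imposes on player 1 the cut
$$s_l\eta_l\ge\frac h{2\sqrt m}\Big(1-\frac{\lambda^1_k(x^1)}{h^2}\Big).\tag{12}$$
It chooses the sign so that $s_l\eta_l\le0$ held at the most recent good round of the stage. If there has been no good round, the sign is arbitrary.

If fewer than half of the rounds of a stage are good, the adversary makes no further cuts. It also stops cutting after stage $K$.

Let $z_k$ be $\bar u_k$ with its $\eta$-block replaced by $\eta^*=\frac h{2\sqrt m}(s_1,\dots,s_m)$, using the signs of stage $k$. This point satisfies the cuts of stage $k$ with equality. It satisfies those of every earlier stage $j$ because $\Psi(j,k)\ge2h^2$. Hence all the sets are nonempty. Also,
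$$\phi(x,z_k)=\phi(x,\bar u_k)-h^2/8.\tag{13}$$

**At least half of every stage is good.** Suppose stage $k$ is the first in which this fails. Then $z_k\in S_T$. We bound the regret against $z_k$ in three parts.

By (11) and (13), stage $k$ contributes at least
$$mn_k\Big(\frac{h^2}4-\frac{h^2}8\Big)=\frac{mn_kh^2}8 .$$

On later rounds all $m$ cuts (12) are in force. Summing them gives $\langle\eta^*,\eta\rangle\ge(h^2-\lambda^1_k)/4$. Since $\frac12\|\eta\|^2\ge\langle\eta^*,\eta\rangle-h^2/8$, equations (11) and (13) give $\phi(x,z_k)\ge\frac34\lambda^1_k\ge0$.

Now let $x$ be played in a stage $j<k$. Both $x$ and $\bar u_k$ lie in $X\cap\{\lambda^1_j\ge0,\ \lambda^2_j\ge0\}$, whose equilibrium is $\bar u_j$. By (11) and antisymmetry of $\phi$, the gap of $\bar u_k$ in this set is at most $2\Lambda h^2(k-j)$. Lemma 3.2 and (13) give $\phi(x,z_k)\ge-3Q\Lambda h^2(k-j)$. The earlier stages therefore contribute at least
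$$-3Q\Lambda h^2mn_k\sum_{l\ge1}lP^{-l}\ge-\frac{12Q\Lambda}{P}\,mn_kh^2\ge-\frac{mn_kh^2}{16}.$$

The total regret is at least $mn_kh^2/16>R$, which is a contradiction.

**Movement forced by the construction.** In each stage, at least $m/2$ steps contain a good round. Consider any such step $l$ other than the first. At the last good round before this step, $s_l\eta_l\le0$. At the first good round within it, (12) gives $s_l\eta_l\ge h/(4\sqrt m)$. The time intervals between these pairs of rounds do not overlap. Each stage therefore costs at least
$$\Big(\frac m2-1\Big)\frac h{4\sqrt m}\ge\frac{h\sqrt m}{16}.$$
Summing over the $K$ stages proves the lemma. ∎

### 6.2 A chain with the exact exponent

Both constructions use the standard identity
$$s^a=\frac a{\Gamma(1-a)}\int_0^\infty(1-e^{-s\xi})\,\xi^{-1-a}\,d\xi\qquad(0<a<1,\ \operatorname{Re}s\ge0).\tag{14}$$
We also use $1-\mathrm i\kappa=e^{-\mathrm i\theta}\sec\theta$ and $\theta+\pi\alpha/2=\pi/2$.

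**Lemma 6.4 (Critical chain).** For every $K\ge2$ there is a $(K,h,\Lambda)$-chain with $p=K$ and $h=cK^{-\alpha/2}$. The constants $c$ and $\Lambda$ depend only on $\kappa$.

*Proof.* Consider the finite positive measure
$$d\nu=\frac{\alpha K^{-\alpha}}{\Gamma(1-\alpha)}\,(e^{-\xi}-e^{-K\xi})\,\xi^{-1-\alpha}\,d\xi\qquad(\xi>0).$$
Let $w_k$ be the function $e^{\mathrm ik\xi}$ in $L^2(\nu)$. The span of $w_1,\dots,w_K$ embeds unitarily in $\mathbb C^K$. By (14), with $\tau=k-j$,
$$\bar w_j\cdot w_k=\psi(\tau):=K^{-\alpha}\big[(K-\mathrm i\tau)^\alpha-(1-\mathrm i\tau)^\alpha\big].$$
In particular $\|w_k\|\le1$. For $\tau\ge1$,
$$\psi(\tau)-\psi(0)=K^{-\alpha}\big[1-(1-\mathrm i\tau)^\alpha\big]+r_\tau,\qquad|r_\tau|\le\tau/K.\tag{15}$$

Put $\varphi=\arctan(1/\tau)\in(0,\pi/4]$ and $\chi(\varphi)=\sin(\alpha\varphi)/\sin^\alpha\varphi$. Since $1-\mathrm i\tau=e^{-\mathrm i(\pi/2-\varphi)}/\sin\varphi$ and $\chi(\pi/2)=\cos\theta$,
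$$\operatorname{Re}\big[(1-\mathrm i\kappa)\big(1-(1-\mathrm i\tau)^\alpha\big)\big]=1-\frac{\chi(\varphi)}{\chi(\pi/2)} .$$
The logarithmic derivative of $\chi$ is $\alpha(\cot\alpha\varphi-\cot\varphi)$, which is positive on $(0,\pi/2]$. The displayed quantity therefore lies in $[c_0,1]$, where $c_0=1-\chi(\pi/4)/\chi(\pi/2)>0$.

Set $\zeta_k=\sqrt{\sec\theta}\,(1+k/K)$. Then $\zeta_j(\zeta_k-\zeta_j)$ lies between $\tau\sec\theta/K$ and twice that value, so it absorbs the contribution of $r_\tau$. We obtain
$$c_0K^{-\alpha}\le\Psi(j,k)\le K^{-\alpha}+3\tau\sec\theta/K .$$
By (15), $\|w_k-w_j\|^2=2\operatorname{Re}(\psi(0)-\psi(\tau))\le4\tau K^{-\alpha}$. Also $|\zeta_k-\zeta_j|^2\le\tau\sec\theta/K$. Since $1/K\le K^{-\alpha}$, the points form a chain with $h^2=c_0K^{-\alpha}/2$. ∎

### 6.3 A chain in fixed dimension

To bound the dimension, we let widely separated frequencies share a coordinate. Their interference is too large to ignore. However, its main part is the increment of a single function, and the coordinate $\zeta$ can cancel it.

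**Lemma 6.5 (Nearly critical chain).** Fix $a\in(\alpha,1)$. There are $p$, $c$, and $\Lambda$, depending only on $\kappa$ and $a$, such that for every $K\ge2$ there is a $(K,cK^{-a/2},\Lambda)$-chain in $\mathbb C^p\times\mathbb R$.

*Proof.* We build a curve $(w(t),\zeta(t))$ on $[0,1]$ and sample it. For $0\le s<t\le1$, write $\tau=t-s$, and let $\Delta$ denote the increment of a function from $s$ to $t$. Constants may depend on $\kappa$ and $a$.

**The frequencies.** Let $\psi(\xi)=\operatorname{Re}[(1-\mathrm i\kappa)(e^{\mathrm i\xi}-1)]$. By (14),
$$\int_0^\infty\psi(\xi)\,\xi^{-1-a}\,d\xi=-\frac{\Gamma(1-a)}a\sec\theta\,\cos\Big(\theta+\frac{\pi a}2\Big)>0,$$
because $\pi/2<\theta+\pi a/2<\pi$.

After the substitution $\xi=e^y$, the integrand is continuous and decays exponentially at both ends. Its Riemann sums on the grid $y\in\log\tau+\mathbb Z\log q$ thus converge to the integral as $q\downarrow1$, uniformly in $\tau$. Hence we can fix $q>1$ and $c_1\in(0,1]$ such that
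$$\sum_{l\in\mathbb Z}q^{-al}\psi(q^l\tau)\ge4c_1\tau^a\qquad\text{for all }\tau>0.$$
Since $|\psi(\xi)|\le\xi\sec\theta$, the terms with $l<0$ contribute at most $C_1\tau$ in absolute value.

For $l\ge0$, put $v_l(t)=q^{-al/2}e^{\mathrm iq^lt}$. We have $|\Delta v_l|\le q^{-al/2}\min(2,q^l\tau)$. Splitting the sums at $q^l\tau=1$ gives
$$\sum_l|\Delta v_l|\le C_2\tau^{a/2},\qquad\sum_lq^{-al/2}|\Delta v_l|\le C_2\tau^a.\tag{16}$$
Let the $j$th coordinate of $w(t)\in\mathbb C^p$ be $\sum_{l\equiv j\ (\mathrm{mod}\ p)}v_l(t)$. Then $w$ is bounded, and $\|\Delta w\|\le C_2\tau^{a/2}$.

**The interference.** Expand $\langle(1+\mathrm i\kappa)w(s),\Delta w\rangle=\operatorname{Re}[(1-\mathrm i\kappa)\,\overline{w(s)}\cdot\Delta w]$. The diagonal terms sum to $\sum_{l\ge0}q^{-al}\psi(q^l\tau)$. This lies between $4c_1\tau^a-C_1\tau$ and $C_2\tau^a\sec\theta$.

Each pair $l<l'$ with $l\equiv l'\pmod p$ contributes the following to $\overline{w(s)}\cdot\Delta w$:
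$$\overline{v_l(s)}\,\Delta v_{l'}+\overline{v_{l'}(s)}\,\Delta v_l=\Delta(\overline{v_l}\,v_{l'})-\overline{\Delta v_l}\;v_{l'}(t)+\overline{v_{l'}(s)}\,\Delta v_l .$$
The last two terms have total modulus at most $2q^{-al'/2}|\Delta v_l|$. By (16), their sum over all pairs has modulus at most $2C_2\tau^a/(q^{ap/2}-1)$. Fix $p$ so large that this is at most $c_1\tau^a\cos\theta$.

Collect the first terms in the function
$$g(t)=\operatorname{Re}\Big[(1-\mathrm i\kappa)\sum_{l<l',\ l\equiv l'}\overline{v_l(t)}\,v_{l'}(t)\Big].$$
It is bounded, and (16) gives $|\Delta g|\le C\tau^{a/2}$. We have shown that
$$3c_1\tau^a-C_1\tau\le\langle(1+\mathrm i\kappa)w(s),\Delta w\rangle-\Delta g\le C\tau^a.\tag{17}$$

**The last coordinate.** Set $\zeta(t)=\sqrt{H^2+2C_1t-2g(t)}$, where the constant $H$ is large enough that $\zeta\ge H/2$. Then $|\Delta\zeta|\le C\tau^{a/2}/H$. Increase $H$ until $\frac12|\Delta\zeta|^2\le c_1\tau^a$. Now
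$$\zeta(s)\,\Delta\zeta=C_1\tau-\Delta g-\tfrac12|\Delta\zeta|^2 .$$
Adding this to (17) gives
$$2c_1\tau^a\le\langle(1+\mathrm i\kappa)w(s),\Delta w\rangle+\zeta(s)\,\Delta\zeta\le C\tau^a .$$
Sample the curve at $t=k/K$ and take $h^2=c_1K^{-a}$. Since $(k-j)^a\le k-j$, the samples form a chain. ∎

*Proof of Theorem 6.1.* In the first case, use Lemma 6.4 and put $a=\alpha$. In the second, we may assume that $a=\alpha+2\varepsilon<1$, and we use Lemma 6.5. In both cases $\Lambda$, and hence $P$, is independent of $K$, and $h^{-2}=O(K)$.

Take $K=\lfloor c'\log Z\rfloor$ with a small constant $c'\le1/16$, and put $m=d-4p-2$. For large $Z$ we have $4h^{-2}P^K\le Z$, so the horizon condition of Lemma 6.3 holds. The assumption on $d$ gives $m\ge\max(4,d/2)$. The forced movement is therefore at least a constant times $\sqrt d\,K^{1-a/2}$. Finally, $1-a/2$ equals $\gamma$ in the first case and $\gamma-\varepsilon$ in the second. ∎

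## 7 Conclusion

The $\sqrt{\log T}$ cost of following shrinking feasible sets is one end of a continuous family. In a strongly monotone game the exponent is $\frac12+\frac1\pi\arctan(\beta/\mu)$. Players attain it with constant regret by looking only at their own sets and losses. Central control, randomization, and a polynomial regret allowance do not improve it.

Several points remain open. Our bounds match up to constants for $d\ge\log T$, in the range stated in Section 1.1. In fixed dimension they match only up to an error in the exponent, which tends to zero as $d$ grows. We do not know the exact exponent in a given small dimension. We have not optimized the factor $(1+\kappa)^5$. We also do not know whether a mediator could make every player's regret nonpositive at the same movement cost.
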